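# How Much of the Integrality Gap Do Sparse Cutting-planes Close on Random Sparse Integer Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Molinaro and Wang bounded the worst-case strength of cutting-planes supported on prescribed blocks of variables, and observed much better ratios on random instances. We determine what share of the integrality gap these cuts close on random 0/1 programs. For every fixed sparsity pattern and every list of supports, the share converges in probability, as the blocks grow, to a ratio of two explicit convex quadratic programs. We deduce the best data-independent guarantee. The natural sparse closure of a graph of maximum degree $\Delta$ closes at least $1/\Delta^2$ of the gap, and this is tight. For two-stage stochastic programs we find the share closed by cuts linking $s$ scenarios, and an exact criterion for single-scenario cuts to close the whole gap. For packing programs we also determine the share closed by all cuts with a given number of non-zeros, whatever their supports.

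## 1 Introduction

### 1.1 Motivation and goal

Dey, Molinaro and Wang [7] partition the variables of a sparse integer program into blocks, choose a list of sets of blocks, and add all valid inequalities supported on those sets. They bound the ratio between the resulting value $z^{cut}$ and the integer optimum $z^I$ in terms of an interaction graph. On their random block-sparse instances the average ratios lie between $1$ and $1.009$, while the worst-case bounds lie between $1.667$ and $10$.

How much of this is due to the cuts? On random 0/1 programs with $n$ variables and a fixed number of rows, the LP value $z^{LP}$ is already typically within $O(\ln^2 n/n)$ of an optimum of order $n$. So the ratio would be close to $1$ without any cuts. The informative quantity is the *share of the gap closed*,
$$\frac{z^{LP}-z^{cut}}{z^{LP}-z^I}.$$
Our goal is to compute it.

What is known? The $O(\ln^2 n/n)$ bound is due to Lueker [12] for one row (see also [10]) and to Dyer and Frieze [9] for several rows. It was extended in [1, 2] and applied to branch-and-bound in [5]. Closest to our setting, Dey, Molinaro and Xu [8] bound the LP gap of random two-stage packing programs in their analysis of dual decomposition. Upper bounds on the LP gap pass to every closure, but they do not say whether the closure removes almost all of the gap or almost none. Other results are worst-case, either over instances [4, 7] or over directions for a random polytope [6]. We know of no earlier determination of the share closed by block-sparse cuts.

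Why do the existing methods not suffice? To bound an integrality gap one exhibits a good integer point. A sparse closure is an intersection of convex hulls. To bound its strength one needs a single fractional point that is, for every support, an exact average of integer solutions.

### 1.2 The nature of the results

We fix the sparsity pattern and let the blocks grow.

1. For every support list we find the limiting share (Theorem 4). The distribution of the data enters through one number per block.
2. We find the infimum of the share over these numbers (Theorem 5). This is an average-case counterpart of the data-independent bounds of [7].
3. We specialize to the two families used in the experiments of [7], graph-based and two-stage programs (Corollaries 6 and 7).
4. For packing programs we treat all cuts with a bounded number of non-zeros, whether or not they respect the blocks (Theorem 8).

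The main new tool is an unbiased rounding lemma (Lemma 13), which supplies the fractional point described above. Several other ingredients are borrowed. The use of columns of small reduced cost comes from [9, 12], and the counting of cheap sets of columns from [1, 5, 10]. The limiting dual function appears in [13]. Fourier analysis of random subset sums is used in [2, 11]. The weights $1/(1+e^s)$ are those of random partitions into distinct parts [15].

Section 2 states the results, Section 3 gives numerical values, and Section 4 concludes. All proofs are in Section 5.

## 2 Main results

### 2.1 Notation and basic definitions

Consider the program
$$\text{(P)}\qquad \max\{c^Tx : Ax\le b,\ x\in\{0,1\}^J\}$$
with $m\ge1$ rows, columns $A_j$, LP relaxation $P^{LP}$ and integer hull $P^I$. For a vector $h$ we write $h(U)=\sum_{v\in U}h_v$. "W.h.p." means with probability tending to $1$.

A *sparsity pattern* is a finite set $V$ of blocks together with a non-empty set $V^i\subseteq V$ for each row $i$. We assume that $I_v=\{i:v\in V^i\}$ is non-empty for each $v$. The variables are partitioned into sets $J_v$, and $J_U=\bigcup_{v\in U}J_v$. Row $i$ is supported on $J_{V^i}$. Let
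$$R(U)=\{i:V^i\subseteq U\},\qquad m(U)=|R(U)|.$$

**Definition 1 (Sparse closures [6, 7]).** For $N\subseteq J$, let $P^{(N)}$ be $P^{LP}$ with all valid inequalities for $P^I$ supported on $N$ added. Equivalently,
$$P^{(N)}=\{x\in P^{LP}: x|_N\in P^I|_N\}.\tag{1}$$
A *support list* is a non-empty family $\mathcal V$ of subsets of $V$. Put
$$P^{\mathcal V}=\bigcap_{S\in\mathcal V}P^{(J_S)},\qquad P^{[k]}=\bigcap_{|N|\le k}P^{(N)},$$
and let $z^{\mathcal V}$ and $z^{[k]}$ be the maxima of $c^Tx$ over these sets.

A set $U$ is *subordinate* to $\mathcal V$ if it is contained in a member of $\mathcal V$. The list $\{V^1,\dots,V^m\}$ gives the *natural sparse closure*, and the list $\{V\}$ gives $P^I$.

**Definition 2 (Random sparse program).** Fix a pattern, positive numbers $\nu_v,\omega_v$, and $\beta\in\mathbb R^m$. Let $|J_v|=\lfloor\nu_vn\rfloor$ and $b=n\beta$. For $j\in J_v$, the coefficient $c_j$ is uniform on $[0,\omega_v]$, and $A_{ij}=0$ for $i\notin I_v$. The remaining entries are all uniform on $[0,1]$ (the *packing* model) or all uniform on $[-1,1]$ (the *signed* model). All these random variables are independent.

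Let $(c^v,a^v)$ be distributed as a column of block $v$. Throughout we assume that all rows are binding, in the sense that for some strictly positive $\lambda^0\in\mathbb R^m$,
$$\beta=\sum_v\nu_v\,\mathbb E\big[a^v\,1\{c^v>\langle\lambda^0,a^v\rangle\}\big].\tag{2}$$
One may choose any positive $\lambda^0$ and define $\beta$ by (2). The *density* of block $v$ is
$$\rho_v=\frac{2\nu_v}{\omega_v}\Pr\big[0<\langle\lambda^0,a^v\rangle<\omega_v\big]>0.$$
For small $\delta$, about $\rho_v\delta n$ columns of the block have reduced cost in $[-\delta,\delta]$. Every positive vector $\rho$ arises from some choice of $\nu$.

Complementing the variables turns the packing model into the covering program $\min\{c^Tx:Ax\ge A\mathbf 1-b\}$. This preserves supports and additive gaps, so our results apply to that program as well.

### 2.2 Block-sparse cuts

The following quantity plays the role that the fractional mixed chromatic number plays in [7].

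**Definition 3 (Quadratic cover number).** Let
$$\mathcal H(\mathcal V)=\{h\in\mathbb R_+^V: h(U)\ge m(U)\text{ for all }U\text{ subordinate to }\mathcal V\},$$
$$Q(\mathcal V)=\min_{h\in\mathcal H(\mathcal V)}\sum_v\frac{h_v^2}{\rho_v}.$$

**Theorem 4.** *In both models, for every pattern and every support list $\mathcal V$,*
$$\frac{n}{\ln^2n}\,\big(z^{LP}-z^{\mathcal V}\big)\longrightarrow\frac3{\pi^2}\,Q(\mathcal V)$$
*in probability. Consequently the share of the gap closed converges in probability to*
$$\gamma(\mathcal V):=Q(\mathcal V)/Q(\{V\}).$$

The intuition is as follows. Filling one row to within $1/n$ requires about $n$ candidate solutions. Block $v$ can supply $n^{h_v}$ candidates at a loss proportional to $h_v^2/\rho_v$. The rows inside $U$ can draw only on the blocks of $U$, which gives $h(U)\ge m(U)$. A closure lets the same candidates be reused for different supports, so only the constraints for subordinate $U$ remain.

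Next we remove the dependence on $\rho$. Let
$$\kappa(\mathcal V)=\max_{U:\,m(U)\ge1}\ \frac{m(U)}{\min\{h(U):h\in\mathcal H(\mathcal V)\}}\in[1,\infty].$$

**Theorem 5 (Data-independent bound).** *For every pattern and support list, the infimum of $\gamma(\mathcal V)$ over all positive $\rho$ is $\kappa(\mathcal V)^{-2}$.*

**Corollary 6 (Natural sparse closure of graphs).** *Let $G$ be a graph on $V$ of maximum degree $\Delta$. Suppose that every $V^i$ is an edge and that all edges carry the same number of rows. Then the natural sparse closure has $\gamma\ge1/\Delta^2$. Moreover:*

1. *If $G$ is triangle-free, then $1/\Delta^2$ is the infimum over $\rho$.*
2. *If $G$ is regular and the densities are equal, then $\gamma=1/\Delta^2$.*

A *two-stage pattern* has a first-stage block $0$ and scenario blocks $1,\dots,K$, where $K\ge2$. There are $m_0\ge0$ rows on $\{0\}$, and $m_v\ge1$ rows on $\{0,v\}$ for each scenario $v$. Let $\mathcal V_s$ consist of all sets formed by block $0$ and $s$ scenarios. Thus $\mathcal V_1$ gives the scenario-specific cuts.

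**Corollary 7 (Two-stage stochastic programs).**

1. *$\gamma(\mathcal V_1)=1$ if and only if $m_0/\rho_0\ge\sum_{v=1}^K m_v/\rho_v$.*
2. *Suppose that $m_0=0$ and that all scenarios have the same number of rows and the same density. With $\theta=K\rho_0/\rho_1$,*
$$\gamma(\mathcal V_s)=\frac{1+\theta/K^2}{1+\theta/s^2}\qquad(1\le s\le K).$$

Let $P_U$ be the convex hull of the points of $\{0,1\}^J$ that satisfy the rows $R(U)$. Our proof gives the limit of Theorem 4 also for the possibly larger set $P^{LP}\cap\bigcap_{S\in\mathcal V}P_S$. For $\mathcal V_1$ this is the primal form of the nonanticipativity dual [3], so Corollary 7 describes that dual too.

### 2.3 Cuts with arbitrary supports

One might hope to gain by choosing supports after seeing the data, without regard to the blocks. Let
$$\sigma_v=\nu_v\Pr[c^v>\langle\lambda^0,a^v\rangle].$$
The LP optimum has about $\sigma_vn$ ones in block $v$.

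**Theorem 8.** *In the packing model, let $\alpha>0$ differ from all the numbers $\sigma(U)$, $U\subseteq V$. Put $\mathcal V^\alpha=\{U:\sigma(U)<\alpha\}$. Then*
$$\frac n{\ln^2n}\big(z^{LP}-z^{[\alpha n]}\big)\longrightarrow\frac3{\pi^2}\,Q(\mathcal V^\alpha)$$
*in probability.*

So the share closed is a step function of the permitted number of non-zeros. For a single block it jumps from $0$ to $1$ at the size of the support of the LP optimum.

## 3 Numerical values

Consider the packing model with $K=10$ identical scenarios, $m_0=0$ and blocks of equal size. Let $\lambda^0$ have equal entries, small enough that $\rho_v=2\nu_v/\omega_v$. If all blocks have the same objective scale, as in [7], then $\theta=K$. If the first stage weighs as much as all scenarios together, as in [8], then $\theta=1$. Corollary 7 gives the following shares.

| Scenarios per cut | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
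| $\theta=10$ | 0.100 | 0.314 | 0.521 | 0.786 | 1 |
| $\theta=1$ | 0.505 | 0.808 | 0.909 | 0.971 | 1 |

For general $K$, scenario-specific cuts close $1/K$ of the gap in the first scaling, and about $\sqrt K$ scenarios per cut are needed to close half. In the second scaling one scenario per cut always closes more than half.

These values are limits and do not come from experiments. They do not predict the figures in [7], whose instances have small integer entries and only 20 variables per block.

## 4 Conclusions

On random sparse programs, the strength of sparse cuts is governed by the number of rows inside each support and by the densities of the blocks. The cuts may close the whole gap or a small part of it, although $z^{cut}/z^I$ tends to $1$ in every case. We have not treated patterns that grow with $n$, small integer data, or the behavior at the jumps in Theorem 8.

## 5 Proofs

Write $L=\ln n$ and $\mathcal T=[-m,m]^m$. Implied constants may depend on all fixed parameters, but not on $n$.

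### 5.1 The columns of small reduced cost

The LP dual is $\min_{\lambda\ge0}D_n(\lambda)$, where
$$D_n(\lambda)=\lambda^Tb+\sum_j(c_j-\lambda^TA_j)_+.$$

**Lemma 9.** *For every $\epsilon>0$ there is $C$ such that, for large $n$ and with probability at least $1-\epsilon$, the dual has an optimum and all its optima lie within $C/\sqrt n$ of $\lambda^0$.*

*Proof.* The function $\lambda^T\beta+\sum_v\nu_v\mathbb E(c^v-\lambda^Ta^v)_+$ is twice continuously differentiable on the open positive orthant. Its gradient vanishes at $\lambda^0$ by (2). Its Hessian there is
$$\Gamma=\sum_v\frac{\nu_v}{\omega_v}\,\mathbb E\big[a^v(a^v)^T1\{0<\langle\lambda^0,a^v\rangle<\omega_v\}\big].$$
This is positive definite, because the sets $I_v$ cover all rows.

Put $g_n=n^{-1/2}\nabla D_n(\lambda^0)$, so that $\mathbb E\|g_n\|^2=O(1)$. Consider the convex function
$$F_n(u)=D_n(\lambda^0+u/\sqrt n)-D_n(\lambda^0)-u^Tg_n.$$
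For fixed $u$ it is a sum of independent terms, each of size $O(n^{-1/2})$ and non-zero with probability $O(n^{-1/2})$. So its variance tends to $0$, while its mean tends to $u^T\Gamma u/2$.

For convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets [14]. Hence $F_n(u)+u^Tg_n>0$ on the whole sphere $\|u\|=C$ with probability $1-O(C^{-2})-o(1)$. Convexity of $D_n$ gives the claim. ∎

Thus w.h.p. the LP is feasible and no slack variable belongs to an optimal basis. Fix an optimal basis $B\subseteq J$, with primal solution $x^*$ and dual solution $\lambda$. Then $Ax^*=b$, and $\lambda\to\lambda^0$ in probability.

Let $\bar c_j=c_j-\lambda^TA_j$. Almost surely $\bar c_j\ne0$ for $j\notin B$, and then $x_j^*=1\{\bar c_j>0\}$. For $j\notin B$ define the *price* and the *mark*
$$d_j=n|\bar c_j|,\qquad w_j=(1-2x_j^*)A_j.$$
The function $\Lambda_v(x)=\sum_{j\in J_v\setminus B}d_j|x_j-x_j^*|$ is affine on $[0,1]^J$. For $x$ in this cube,
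$$z^{LP}-c^Tx=\frac1n\sum_v\Lambda_v(x)+\lambda^T(b-Ax).\tag{3}$$
If moreover $x_B=y\in\{0,1\}^B$, then
$$b-Ax=t^y-\sum_{j\notin B}|x_j-x^*_j|\,w_j,\qquad t^y:=A_B(x_B^*-y)\in\mathcal T.\tag{4}$$

Fix $\eta\in(0,1/2)$ with $2\eta\|\lambda^0\|_1<\min_v\omega_v/4$. Call $j\in J_v$ a *reserve column* if $c_j\ge\omega_v/2$ and $A_{ij}\in[\eta,2\eta]$ for all $i\in I_v$. Except with probability $e^{-\Omega(n)}$, every block has $\Omega(n)$ reserve columns. At any dual vector close enough to $\lambda^0$, their reduced costs are at least $\omega_v/4$.

The *core* $\mathcal C$ records the block, price and mark of every non-basic column of price at most $L^3$. We compare it with the following *Poisson model*, all of whose ingredients are independent.

- The prices in block $v$ form a Poisson process of rate $\rho_v$ on $[0,L^3]$.
- Each mark in block $v$ has law $\mu_v$. This is the law of $a^v$ conditioned on $0<\langle\lambda^0,a^v\rangle<\omega_v$ and multiplied by a fair sign.
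- A target $t$ is uniform on $\mathcal T$.

The law $\mu_v$ is symmetric and has a bounded density on $[-1,1]^{I_v}$.

**Lemma 10.** *If a measurable property of $(\mathcal C,t)$, which may depend on $n$, holds w.h.p. in the Poisson model, then in (P) it holds w.h.p. for all the pairs $(\mathcal C,t^y)$.*

*Proof.* By Lemma 9 it suffices to show, for each fixed $C$, that the probability of failure with $\|\lambda-\lambda^0\|\le C/\sqrt n$ tends to $0$.

Fix any $m$-set $B$ and any $y\in\{0,1\}^B$. Consider the event that $A_B$ is invertible and that $\lambda_B=A_B^{-T}c_B$ is within $C/\sqrt n$ of $\lambda^0$. It forces $c_j-\langle\lambda^0,A_j\rangle=O(n^{-1/2})$ for all $j\in B$, so it has probability $O(n^{-m/2})$.

Condition on data for $B$ in this event. Define the reduced costs and the core $\mathcal C_B$ using $\lambda_B$, and put
$$t_B=b-A_By-\sum_{j\notin B,\ \bar c_j>0}A_j.$$
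If $B$ is the optimal basis, then $(\mathcal C_B,t_B)=(\mathcal C,t^y)$.

The other columns keep their original independent laws. For $j\in J_v\setminus B$, the pair $(\bar c_j,A_j)$ has density
$$\omega_v^{-1}\,1\{0<\bar c+\lambda_B^Ta<\omega_v\}$$
with respect to Lebesgue measure times the law of $a^v$. For $|\bar c|\le L^3/n$, this indicator equals $1\{0<\langle\lambda^0,a\rangle<\omega_v\}$ outside a set of $a$ of probability $O(n^{-1/2})$. So the mean measure of $\mathcal C_B$ is within $O(L^3/\sqrt n)$ of the Poisson intensity in total variation.

Each column enters the core with probability $O(L^3/n)$. Coupling these Bernoulli counts with Poisson counts fails with total probability $O(L^6/n)$. Hence the law of $\mathcal C_B$ is within $o(1)$ of that of the Poisson core in total variation.

Now condition also on the set of reserve columns outside $B$ and on the data of all other columns. This determines $\mathcal C_B$. The non-zero entries of those reserve columns remain independent and uniform on $[\eta,2\eta]$. A sum of $\Omega(n)$ such variables has density $O(n^{-1/2})$. So, outside an event of probability $e^{-\Omega(n)}$, the conditional density of $t_B$ is $O(n^{-m/2})$.

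Given the data of $B$, the probability that $t_B\in\mathcal T$ and $(\mathcal C_B,t_B)$ fails is therefore at most
$$e^{-\Omega(n)}+O(n^{-m/2})\;\mathbb E\operatorname{vol}\{t\in\mathcal T:(\mathcal C_B,t)\text{ fails}\}=o(n^{-m/2}),$$
uniformly in those data. Multiplying by $O(n^{-m/2})$ and summing over the $O(n^m)$ pairs $(B,y)$ gives $o(1)$. ∎

### 5.2 Proof of Theorem 4: lower bound on $z^{LP}-z^{\mathcal V}$

Fix $\epsilon\in(0,1/2)$ and put $f_v(s)=\pi\sqrt{(\rho_v+\epsilon)s/3}$. For a set $F$ of columns, let $F_v$ be its part in block $v$.

**Lemma 11.** *Let $m(U)\ge1$. In the Poisson model the following holds w.h.p. Every set $F$ of core columns from the blocks of $U$ with*
$$\Big|t_i-\sum_{j\in F}(w_j)_i\Big|\le L^3/n\quad\text{for all }i\in R(U)\tag{5}$$
*satisfies $\sum_{v\in U}f_v(d(F_v))\ge(m(U)-\epsilon)L$.*

*Proof.* By the strong law, w.h.p. block $v$ has at most $(\rho_v+\epsilon)s+\sqrt L$ prices in $[0,s]$, for all $s\ge0$. Integration by parts then gives, for every $u>0$,
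$$\sum_{j\text{ in block }v}\ln(1+e^{-ud_j})\le\frac{\pi^2(\rho_v+\epsilon)}{12u}+\sqrt L.$$
The number of sets $F_v$ with $d(F_v)\le s$ is at most $e^{us}\prod_j(1+e^{-ud_j})$. Optimizing over $u$ bounds it by $\exp(f_v(s)+\sqrt L)$.

Classify the sets $F$ by the integers $\lceil f_v(d(F_v))\rceil$. It follows that at most $n^{m(U)-\epsilon+o(1)}$ sets violate the conclusion. Over the choice of $t$, each of them satisfies (5) with probability at most $(L^3/n)^{m(U)}$. A union bound finishes the proof. ∎

**Lemma 12.** *Fix $\mathcal V$ and $C,\epsilon'>0$. W.h.p. every $x\in\bigcap_{S\in\mathcal V}P_S$ with $b-Ax\le(CL^2/n)\mathbf 1$ satisfies*
$$\sum_v\Lambda_v(x)\ge\Big(\frac3{\pi^2}Q(\mathcal V)-\epsilon'\Big)L^2.$$

*Proof.* By Lemma 10 we may assume the conclusion of Lemma 11 for all $U$ with $m(U)\ge1$ and all $t^y$. We may also assume $\sum_v\Lambda_v(x)\le Q(\mathcal V)L^2$.

Let $U$ be subordinate to $\mathcal V$, with $m(U)\ge1$. Then $x\in P_U$, so $x=\mathbb EX$ for a random 0/1 vector $X$ satisfying the rows $R(U)$. The slacks of these rows and the numbers $\Lambda_v(X)$ are non-negative and affine in $X$. By Markov's inequality, with probability $1-O(1/L)$ they are at most $L^3/n$ and $L^3$, respectively.

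In that case the set $F=\{j\in J_U\setminus B:X_j\ne x_j^*\}$ lies in the core. By (4) it satisfies (5) for the target $t^{X_B}$. Since $f_v$ is concave and non-negative,
$$\sum_{v\in U}f_v(\Lambda_v(x))\ge\mathbb E\sum_{v\in U}f_v(\Lambda_v(X))\ge(1-O(1/L))(m(U)-\epsilon)L\ge(1-2\epsilon)m(U)L.$$
So the vector $h_v=f_v(\Lambda_v(x))/((1-2\epsilon)L)$ lies in $\mathcal H(\mathcal V)$, and
$$\sum_v\Lambda_v(x)=\frac3{\pi^2}(1-2\epsilon)^2L^2\sum_v\frac{h_v^2}{\rho_v+\epsilon}.$$
Taking $\epsilon$ small proves the lemma. ∎

The set $P_S$ contains $P^I$, and within the unit cube it constrains only the coordinates in $J_S$. By (1), $P^{\mathcal V}\subseteq P^{LP}\cap\bigcap_{S\in\mathcal V}P_S$.

Let $x$ lie in the latter set, with $z^{LP}-c^Tx\le Q(\mathcal V)L^2/n$. Since $\lambda\ge\lambda^0/2$ w.h.p., (3) shows that all slacks of $x$ are $O(L^2/n)$. Lemma 12 and (3) now give the lower bound.

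### 5.3 An unbiased rounding lemma

Let $\operatorname{ent}(p)=-p\ln p-(1-p)\ln(1-p)$ and $\zeta=L^{-1/3}$.

**Lemma 13.** *Fix $\mathcal V$, $\epsilon>0$ and $\tau\in(0,1/2)$. Let $Z$ be a disjoint union of sets $Z_v$ with $\tau L\le|Z_v|\le L/\tau$, and let $p\in[\tau,1-\tau]^Z$. Suppose that the numbers $H_v=\sum_{j\in Z_v}\operatorname{ent}(p_j)$ satisfy*
$$H(U)\ge(m(U)+\epsilon)L\quad\text{for all non-empty }U\text{ subordinate to }\mathcal V.\tag{6}$$
*Let $W$ have independent columns $w_j$, with law $\mu_v$ for $j\in Z_v$. Let $t$ be independent of $W$ and uniform on $\mathcal T$. Then w.h.p., uniformly in $Z$ and $p$, there is $q\in[0,1]^Z$ such that:*

1. *$\|q-p\|_\infty\le\zeta$ and $Wq=t-\mathbf 1/n$;*
2. *for every $S\in\mathcal V$, the point $q$ lies in the convex hull of*
$$\{X\in\{0,1\}^Z:(WX)_i\le t_i\text{ for all }i\in R(S)\}.$$

*Proof.* The columns are bounded and centered, and the covariance of $\mu_v$ is positive definite on $\mathbb R^{I_v}$. So w.h.p. $\|Wp\|\le L^{3/5}$ and
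$$WW^T\succeq\Omega(L)\,I.\tag{7}$$
Put
$$q=p+W^T(WW^T)^{-1}(t-\mathbf 1/n-Wp).$$
Then $\|q-p\|_\infty=O(L^{-2/5})$, and part 1 holds.

For part 2, fix $S$ and put $R=R(S)$ and $r=|R|$. We may assume $r\ge1$. Delete the rows outside $R$. Blocks that meet no row of $R$ are unconstrained, so delete them too, both from $Z$ and from $S$. The remaining blocks are exactly those of $S$, and (6) and (7) persist.

For $s\in\{0,1\}^R$, let $g$ be the uniform density on the box
$$\mathcal B_s=\prod_{i\in R}[s_i/n,(s_i+1)/n].$$
Let $\hat g(\xi)=\int e^{\mathrm i\xi^Tz}g(z)\,dz$ and $\Xi=[-1/r,1/r]^R$. The low-frequency part of $g$ is
$$\tilde g(z)=(2\pi)^{-r}\int_\Xi\hat g(\xi)e^{-\mathrm i\xi^Tz}\,d\xi.$$
It is real, and $|\tilde g|\le1$. For $u\in[0,1]^Z$, let $\mathbb E_u$ denote expectation over independent $X_j\sim\text{Bernoulli}(u_j)$, and put
$$\Phi(u)=\mathbb E_u\,g(t-WX),\qquad\Psi(u)=\mathbb E_u\,\tilde g(t-WX).$$
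Let $\ell=\lceil L^{3/4}\rceil$. A *pinning* is a vector obtained from $p$ by replacing at most $\ell$ coordinates with $0$ or $1$.

**Step 1: high frequencies.** We claim that, for some constant $a>0$, w.h.p.
$$|\Phi(u)-\Psi(u)|\le n^{-a}\quad\text{for all pinnings }u\text{ and all }s.\tag{8}$$
There are at most $(2|Z|+1)^\ell=n^{o(1)}$ pinnings. By Markov's inequality it suffices to prove $\mathbb E_{W,t}|\Phi(u)-\Psi(u)|\le n^{-\Omega(1)}$, uniformly in $u$.

Let $\mathsf P_v$ be the law of $X|_{Z_v}$ under $u$. The variable $-\ln\mathsf P_v(X)$ is a sum of $O(L)$ bounded independent terms, with mean at least $H_v-\ell$. Let $\mathsf P'_v$ be the restriction of $\mathsf P_v$ to its atoms of mass at most
$$\delta_v=\exp\big(-H_v+\epsilon L/(2|V|)\big).$$
By Hoeffding's inequality, $\mathsf P'=\bigotimes_v\mathsf P_v'$ misses mass $n^{-\Omega(1)}$. The missing mass contributes $n^{-\Omega(1)}$ to the expectation, because $\int g=1$, $|\tilde g|\le1$, and $t$ has density at most $1$.

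The remainder is $Y(t)=\sum_X\mathsf P'(X)(g-\tilde g)(t-WX)$. By Cauchy–Schwarz it suffices to bound $\mathbb E_W\int Y^2$. Let $\phi_v$ be the characteristic function of a column of block $v$, which is real by symmetry. Plancherel's theorem gives
$$\mathbb E_W\!\int Y^2=(2\pi)^{-r}\int_{\xi\notin\Xi}|\hat g(\xi)|^2\prod_{v\in S}\ \sum_{X,X'}\mathsf P'_v(X)\mathsf P'_v(X')\,\phi_v(\xi)^{\|X-X'\|_1}\,d\xi.$$

Let $D_v$ be the Hamming distance between two independent samples from $\mathsf P_v$. Separating the pairs at distance at most $1$, we bound the absolute value of the factor for $v$ by
$$(|Z|+1)\delta_v+\phi_v(\xi)^2M_v(\xi),$$
where
$$M_v(\xi)=\mathbb E\big[|\phi_v(\xi)|^{D_v-2};\,D_v\ge2\big]\le1.$$
Expand the product, and let $U\subseteq S$ be the set of blocks that contribute the first summand.

The function $\prod_{v\in S\setminus U}\phi_v^2$ depends only on the coordinates in $R\setminus R(U)$, and it is integrable over them. Indeed, each column law is at most a constant times the uniform law on its cube. So the sum of one column from each block of $S\setminus U$ has a bounded density on these coordinates, and Plancherel's theorem applies.

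Also, $|\hat g|^2$ is a product of one-dimensional factors, each at most $1$ and with integral $2\pi n$. By (6), the term for a non-empty $U$ is therefore at most
$$O\Big((|Z|+1)^{|U|}\,n^{m(U)}\prod_{v\in U}\delta_v\Big)\le n^{-\epsilon/2+o(1)}.$$

It remains to treat $U=\emptyset$. If $\xi\notin\Xi$, then $|\xi_i|>1/r$ for some $i$. Take $v\in V^i$. Its column law is absolutely continuous, so $|\phi_v(\xi)|\le1-a'$ for a constant $a'\in(0,1)$. Each unpinned coordinate contributes to $D_v$ independently with probability at least $\tau$. Hence
$$M_v(\xi)\le(1-a')^{-2}(1-a'\tau)^{|Z_v|-\ell}=n^{-\Omega(1)}.$$
Since $\prod_{v\in S}\phi_v^2$ is integrable, this term is $n^{-\Omega(1)}$ as well. This proves (8).

The rest of the proof is deterministic, given (7) and (8). Call $q'$ *admissible* if $\|q'-p\|_\infty\le2\zeta$ and $Wq'=t-\mathbf 1/n$. Write $u^{j}$ for $u$ with coordinate $j$ set to $1$.

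**Step 2: low frequencies.** We claim that, uniformly over admissible $q'$ and $j\in Z$,
$$\Psi(q')=\Omega(L^{-r/2}),\qquad\Psi\big((q')^{j}\big)-\Psi(q')=O(L^{-(r+1)/2}).\tag{9}$$
Let $\chi_j(\vartheta)=\mathbb E_{q'}e^{\mathrm i\vartheta(X_j-q'_j)}$. Then
$$\Psi(q')=(2\pi)^{-r}\int_\Xi\hat g(\xi)\,e^{-\mathrm i\xi^T\mathbf 1/n}\prod_j\chi_j(\xi^Tw_j)\,d\xi.$$
On $\Xi$ we have $|\xi^Tw_j|\le1$. Also,
$$|\chi_j(\vartheta)|^2=1-2q'_j(1-q_j')(1-\cos\vartheta).$$
By (7), the product is $O(e^{-\Omega(L\|\xi\|^2)})$, even when one factor is omitted. Passing to $(q')^j$ replaces $\chi_j(\vartheta)$ by $e^{\mathrm i\vartheta(1-q_j')}$, a change of $O(\|\xi\|)$. Integration gives the second estimate.

For $\|\xi\|\le L^{-2/5}$, Taylor expansion shows that the integrand is $(1+o(1))e^{-\xi^T\Sigma\xi/2}$, where
$$\Sigma=\sum_jq'_j(1-q'_j)w_jw_j^T\preceq O(L)\,I.$$
The rest of $\Xi$ contributes $O(e^{-\Omega(L^{1/5})})$. This gives the first estimate.

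**Step 3: approximate rounding.** We claim that, for every admissible $q'$ and every $s$, some convex combination $\bar X$ of 0/1 vectors $X$ with $t-WX\in\mathcal B_s$ satisfies $\|\bar X-q'\|_\infty\le\zeta$.

Choose a random vector $u$ with independent coordinates as follows.

- If $q'_j\ge p_j$, set $u_j=1$ with probability $(q_j'-p_j)/(1-p_j)$.
- If $q'_j<p_j$, set $u_j=0$ with probability $(p_j-q_j')/p_j$.
- With the remaining probability, set $u_j=p_j$.

Given $u$, draw independent $X_j\sim\text{Bernoulli}(u_j)$. Unconditionally, $X$ has the product law with mean $q'$.

The expected number of pinned coordinates is $O(L^{2/3})$. By the Chernoff bound, the event $\mathcal A$ that fewer than $\ell$ are pinned fails with probability at most $e^{-\ell}$. On $\mathcal A$, both $u$ and $u^j$ are pinnings. By (8) and $|\tilde g|\le1$,
$$\mathbb E[1_{\mathcal A}\,g(t-WX)]=\mathbb E[1_{\mathcal A}\Phi(u)]=\Psi(q')+O(e^{-\ell}),$$
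$$\mathbb E[1_{\mathcal A}\,g(t-WX)X_j]=\mathbb E[1_{\mathcal A}u_j\Phi(u^j)]=q_j'\Psi\big((q')^j\big)+O(e^{-\ell}).$$
Let $\bar X$ be the mean of $X$ under the non-negative weights $1_{\mathcal A}\,g(t-WX)$. By (9) the total weight is positive and $\bar X_j=q_j'+O(L^{-1/2})$. This proves the claim.

**Step 4: exact rounding.** By the separation theorem, it suffices to find for each $f\in\mathbb R^Z$ a point $\bar X$ of the hull in part 2 with $f^T\bar X\ge f^Tq$. LP duality gives
$$\min_y\|f-W^Ty\|_1=\max\{f^Tz:Wz=0,\ \|z\|_\infty\le1\}.$$
Let $y$ and $z$ be optimal and put $f'=f-W^Ty$, so that $f'^Tz=\|f'\|_1$.

Apply Step 3 to $q'=q+\zeta z$, with $s_i=0$ if $y_i\ge0$ and $s_i=1$ otherwise. The resulting $\bar X$ lies in the hull. Since $t-Wq=\mathbf 1/n$, the choice of $s$ gives $y^TW(\bar X-q)\ge0$. Therefore
$$f^T(\bar X-q)\ge\zeta f'^Tz+f'^T(\bar X-q')\ge\zeta\|f'\|_1-\zeta\|f'\|_1=0.\qquad∎$$

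### 5.4 Proof of Theorem 4: upper bound on $z^{LP}-z^{\mathcal V}$

**Lemma 14.** *Fix $\mathcal V$ and $\epsilon'>0$. W.h.p. there are a point $\bar x\in P^{LP}$ and a set $Z$ of $O(L)$ core columns such that:*

1. *$z^{LP}-c^T\bar x\le\big(\frac3{\pi^2}Q(\mathcal V)+\epsilon'\big)L^2/n$;*
2. *for each $S\in\mathcal V$, the point $\bar x$ is a convex combination of 0/1 points that satisfy the rows $R(S)$ and agree with $x^*$ outside $B\cup Z$.*

*The 0/1 points in part 2 violate any other row by at most $O(L)$.*

*Proof.* We first work in the Poisson model. Let $h$ attain $Q(\mathcal V)$, and fix a small $\epsilon>0$. The function $\psi(s)=1/(1+e^s)$ satisfies
$$\int_0^\infty\operatorname{ent}(\psi(s))\,ds=\frac{\pi^2}6,\qquad\int_0^\infty s\psi(s)\,ds=\frac{\pi^2}{12}.$$
Put $T_v=6(h_v+3\epsilon)L/(\pi^2\rho_v)$. Choose a constant $M$ such that, for all $v$,
$$\rho_vT_v\int_0^M\operatorname{ent}(\psi(s))\,ds\ge(h_v+2\epsilon)L.$$
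Let $Z_v$ consist of the columns of block $v$ with $d_j\le MT_v$, and put $p_j=\psi(d_j/T_v)\in[\psi(M),1/2]$.

The Poisson sums $|Z_v|$, $H_v$ and $\sum_{j\in Z_v}d_jp_j$ have variances $O(L)$, $O(L)$ and $O(L^3)$. By Chebyshev's inequality, w.h.p. $|Z_v|=\Theta(L)$ and
$$H_v\ge(h_v+\epsilon)L,\qquad\sum_{j\in Z_v}d_jp_j\le\Big(\frac{3(h_v+3\epsilon)^2}{\pi^2\rho_v}+\epsilon\Big)L^2.$$
In particular (6) holds. Condition on the prices and apply Lemma 13. The resulting $q$ satisfies $\sum_jd_jq_j\le\sum_jd_jp_j+O(\zeta L^2)$.

By Lemma 10, such $Z$ and $q$ exist w.h.p. in (P) for the target $t^y$ with $y=0$. Define $\bar x\in[0,1]^J$ by $\bar x_B=0$, by $|\bar x_j-x_j^*|=q_j$ on $Z$, and by $\bar x_j=x^*_j$ elsewhere.

By (4), $b-A\bar x=\mathbf 1/n$, so $\bar x\in P^{LP}$. For small $\epsilon$, part 1 follows from (3). Part 2 follows from (4) and part 2 of Lemma 13. The last sentence holds because $|B\cup Z|=O(L)$. ∎

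To finish, fix $S\in\mathcal V$ and take the convex combination in part 2. In each of its points, change all reserve columns of the blocks outside $S$ from $1$ to $0$. This affects neither the coordinates in $J_S$ nor the rows $R(S)$. Every other row meets a block outside $S$, so its left-hand side drops by $\Omega(n)$.

The modified points are thus feasible, and (1) gives $\bar x\in P^{(J_S)}$. Hence $\bar x\in P^{\mathcal V}$, which proves the upper bound.

The statement about the share follows by applying the result also to $\{V\}$, since $Q(\{V\})>0$. ∎

### 5.5 Proofs of Theorem 5 and Corollaries 6 and 7

By Cauchy–Schwarz, for every non-empty $U$,
$$Q(\{V\})\ge m(U)^2/\rho(U).\tag{10}$$

*Proof of Theorem 5.* If $\kappa=\kappa(\mathcal V)$ is finite, then $\kappa\mathcal H(\mathcal V)\subseteq\mathcal H(\{V\})$. Hence $Q(\{V\})\le\kappa^2Q(\mathcal V)$.

Conversely, let $U$ attain the maximum defining $\kappa$, and let $h\in\mathcal H(\mathcal V)$ minimize $h(U)$. Take $\rho_v=h_v+\epsilon$ on $U$ and $\rho_v=1/\epsilon$ elsewhere. Then $Q(\mathcal V)\le h(U)+O(\epsilon)$. By (10),
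$$\gamma(\mathcal V)\le\frac{(h(U)+O(\epsilon))^2}{m(U)^2},$$
and the right-hand side tends to $\kappa^{-2}$ as $\epsilon\to0$. ∎

*Proof of Corollary 6.* Let each edge carry $r$ rows. For the natural list, the constraints are $h\ge0$ and $h_u+h_v\ge r$ on edges. Summing over the edges inside $U$ gives $m(U)\le\Delta h(U)$. So $\kappa\le\Delta$.

If $G$ is triangle-free, let $U$ consist of a vertex of degree $\Delta$ and its neighbors. Put $h=0$ on the neighbors and $h=r$ elsewhere. This vector is feasible, $h(U)=r$ and $m(U)=\Delta r$. So $\kappa=\Delta$.

If $G$ is regular and all densities equal $\rho_1$, the vector $h\equiv r/2$ gives $Q(\mathcal V)\le|V|r^2/(4\rho_1)$. Inequality (10) with $U=V$ gives $Q(\{V\})\ge\Delta^2|V|r^2/(4\rho_1)$. ∎

*Proof of Corollary 7.* The unique minimizer for $\mathcal V_1$ has the form $h_0=m_0+u$ and $h_v=(m_v-u)_+$, with $0\le u\le\max_{v\ge1}m_v$. The derivative at $u=0$ shows that $u=0$ exactly when $m_0/\rho_0\ge\sum_{v\ge1}m_v/\rho_v$.

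We have $\gamma(\mathcal V_1)=1$ exactly when this minimizer lies in $\mathcal H(\{V\})$. It does when $u=0$. When $u>0$ it does not, because $K\ge2$ gives
$$h(V)=m+u-\sum_{v\ge1}\min(u,m_v)<m.$$

In part 2, symmetry and strict convexity give $h_1=\dots=h_K$. The constraints reduce to $h\ge0$ and $h_0+sh_1\ge sm_1$. Minimizing $h_0^2/\rho_0+Kh_1^2/\rho_1$ gives
$$Q(\mathcal V_s)=\frac{Km_1^2/\rho_1}{1+\theta/s^2}.$$
Divide by the value at $s=K$. ∎

### 5.6 Proof of Theorem 8

Since $\lambda\to\lambda^0$, the law of large numbers gives, for each fixed $\tau\ge0$,
$$\frac1n\big|\{j\in J_v:\bar c_j\ge-\tau\}\big|\longrightarrow\nu_v\Pr[c^v-\langle\lambda^0,a^v\rangle\ge-\tau]$$
in probability. The limit is continuous in $\tau$ and equals $\sigma_v$ at $\tau=0$.

**Lower bound.** Choose $\tau>0$ such that, w.h.p., the set $N_U=\{j\in J_U:\bar c_j\ge-\tau\}$ has at most $\alpha n$ elements for every $U\in\mathcal V^\alpha$.

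Let $x\in P^{[\alpha n]}$ satisfy $z^{LP}-c^Tx\le Q(\mathcal V^\alpha)L^2/n$. Obtain $x'$ by setting to zero the coordinates with $\bar c_j<-\tau$. By (3) these coordinates sum to $O(L^2/n)$. So all slacks of $x'$ are $O(L^2/n)$, and $\Lambda_v(x')\le\Lambda_v(x)$.

Let $U\in\mathcal V^\alpha$. By (1), $x|_{N_U}\in P^I|_{N_U}$. Since $A\ge0$, extending $x|_{N_U}$ by zeros gives a point of $P^I$. That point agrees with $x'$ on $J_U$, so $x'\in P_U$. Lemma 12 applied to $x'$, together with (3) for $x$, gives the lower bound.

**Upper bound.** Choose $\tau>0$ with $\sigma(U)>\alpha+2\tau|V|$ for all $U\notin\mathcal V^\alpha$. Choose $\eta'>0$ such that, w.h.p., at most $\tau n/2$ columns have a non-zero entry below $\eta'$. Take $\bar x$ and $Z$ from Lemma 14 for the list $\mathcal V^\alpha$.

Let $N$ be any set of at most $\alpha n$ columns. Let $S$ be the set of blocks in which $N$ misses at most $\tau n$ of the columns with $x_j^*=1$. Then
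$$\alpha n\ge|N|\ge\big(\sigma(S)-\tau|V|-o(1)\big)n,$$
so $S\in\mathcal V^\alpha$.

Each block outside $S$ has at least $\tau n/2-O(L)$ columns outside $N\cup B\cup Z$ with $x_j^*=1$ and all non-zero entries at least $\eta'$. Set these columns to zero in every point of the convex combination that Lemma 14 provides for $S$. As in Section 5.4, the points become feasible, and their coordinates in $N$ do not change. Hence $\bar x\in P^{(N)}$.

None of the events used depends on $N$. So w.h.p. $\bar x\in P^{[\alpha n]}$, which proves the upper bound. ∎
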